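# Short Proofs for Learning Service Slowdown from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Mendelson showed that adaptive routing hides a slow server from marginal queue length statistics and exposes it in the routing probabilities. Their central technical result is a central limit theorem for these probabilities under join-the-shortest-queue. This paper proves it at full strength from a flow balance identity, a quadratic drift computation and the central limit theorem for independent summands. Neither geometric ergodicity nor a limit theorem for mixing sequences is needed. The same identity gives their two reliability bounds, one slightly improved, and proves state space collapse in a few lines. It follows that marginal statistics fail under a mild regularity condition. That condition is missing from the original statement, and a counterexample shows that it cannot be omitted.

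*Keywords: slowdown detection, join-the-shortest-queue, flow balance, regeneration, state space collapse.*

## 1. Introduction

An operator who suspects that a server has slowed down will naturally look for a long queue. A good load balancer defeats this approach, because it diverts work until the queues look alike. Kuang and Mendelson (2024), henceforth KM, proposed monitoring the *potential action* instead: the probability that each server would receive a job arriving in the observed state.

KM support this proposal with four theorems, whose numbering is kept here.

- Theorem 1 says that marginal statistics fail in heavy traffic.
- Theorem 2 says that potential actions succeed with independent samples.
- Theorem 3 is a central limit theorem (CLT) for correlated samples under join-the-shortest-queue (JSQ).
- Theorem 4 converts the CLT into a reliability estimate.

I take Theorem 3 as the main theorem. Since KM do not single one out, all four are treated.

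### 1.1. Preview of Main Results

In steady state, each queue moves from $n$ to $n+1$ as often as it moves back. Summing this equation over $n$ bounds the share of jobs that a slow server receives. Summing it over the servers gives, under JSQ,

$$\sum_k\mu_k\,\mathbb P(Q_k>n)=\lambda\,\mathbb P\big(\min_k Q_k\ge n\big).$$

Geometric tails and state space collapse can both be read off this identity. The tails, together with a quadratic drift, show that the mean wait for a sample of an empty system is finite. Cutting the data at such samples reduces the CLT to the independent case.

| Result | Argument in KM | Argument here |
|---|---|---|
| Theorem 3 | Exponential Lyapunov function, the Meyn–Tweedie ergodicity theorem, an equivalence between notions of geometric ergodicity, and a CLT based on mixing | Finite mean emptying time, then independent cycles |
| Theorem 1 | A cited heavy-traffic limit theorem | Flow balance, with the collapse proved directly |
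| Theorems 2 and 4 | Bounds on routing shares, then union bounds | The same idea, condensed to one mean computation |

The substantial simplifications are in the first two rows. No result of KM, and no result from the queueing literature, is used in the proofs.

### 1.2. Literature Review

**Limit Theorems for Markov Chains.** KM derive their CLT from Meyn and Tweedie (1993), Gallegos-Herrada et al. (2024) and Jones (2004). The cycle method used here is classical. It is due to Doeblin (1938); see also Chung (1954) and Kendall (1957). What has to be supplied for JSQ is a moment bound for the cycles. Ma and Maguluri (2025) bound emptying times for two identical servers by coupling. Lemma 2 below allows any number of unequal servers and is a variant of the drift argument of Foster (1953). Quadratic Lyapunov functions are standard for JSQ, and KM also bound the shortest queue by a rate-weighted average.

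**State Space Collapse.** KM import collapse from Ye (2021). The standard direct proof, due to Eryilmaz and Srikant (2012), applies Hajek's exponential drift lemma to the distance from the diagonal. Varma et al. (2026) present an approach through exponential test functions, and Hurtado-Lange and Grosof (2026) treat unequal, Markov-modulated servers. These works obtain much more than the first-moment bound needed here.

**Flow Balance.** Balance across queue length levels is a standard tool in load balancing (Vvedenskaya et al. 1996, Mitzenmacher 2001). Bounds on the distribution of the total population for two identical servers go back to Halfin (1985). I claim no novelty for the balance equations themselves, only for the short route from them to KM's theorems.

## 2. The System Model

**System Primitives.** There are $K\ge2$ exponential servers with rates $\mu_k>0$ and a Poisson arrival stream of rate $\lambda$. Put $\mu=\sum_k\mu_k$ and assume $\rho=\lambda/\mu\in(0,1)$. The queue lengths at time $t$ are $Q(t)\in\mathbb Z_+^K$. Write $|q|=\sum_kq_k$.

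**Control Policy.** An arrival in state $q$ joins queue $k$ with probability $\hat R_k(q)$. The vector $\hat R(q)$ is the potential action. A policy is *symmetric* if it commutes with relabeling the servers. It is *maximally stable* if $Q(\cdot)$ is positive recurrent, with a unique stationary law $\pi$, whenever $\rho<1$. Write $\pi(f)$ for the stationary mean of $f$, and $\pi^R=\pi(\hat R)$.

Under JSQ, $\hat R(q)$ is supported on the shortest queues. Tie-breaking is arbitrary unless specified. Maximal stability of JSQ is part of Lemma 2, whose proof uses no other result of this paper.

**Data and Decisions.** The data form a $K\times N$ panel $(Q_{k,n})$. Its columns are either independent draws from $\pi$, or samples of the stationary process at spacing $L>0$. The potential action statistic is

$$h=\frac1N\sum_{n=1}^N\hat R(Q_{\cdot,n}).$$

**Definition 1 (Relative Threshold Rule).** Let $s\in\mathbb R_+^K$ be a vector of scores. The *majorizing* rule with $\gamma>0$ names server $k$ if $s_k>(1+\gamma)s_j$ for all $j\ne k$. The *minorizing* rule with $\gamma\in(0,1)$ names $k$ if $s_k<(1-\gamma)s_j$ for all $j\ne k$. If no server qualifies, the output is $\emptyset$.

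**Definition 2 (Reliability).** Fix $\alpha\in(0,1)$ and $\lambda<K-1+\alpha$. Under hypothesis C1, the rates are $(\alpha,1,\dots,1)$ and the correct output is $1$. Under C2, all rates are $1$ and the correct output is $\emptyset$. The reliability $p_+$ is the smaller of the two probabilities of a correct output.

## 3. Marginal Statistics: Independent Samples

The following lemma contains all the steady-state information needed in this paper. It is proved in Appendix A.1.

**Lemma 1 (Balance).** *Let $Q$ have a stationary law and let $M=\min_kQ_k$. Under any policy, for all $k$ and all $n\ge0$,*

$$\pi_k^R\le\mu_k/\lambda,\qquad \mathbb P(|Q|=n)\le1-\rho. \tag{1}$$

*Under JSQ, moreover,*

$$\sum_k\mu_k\,\mathbb P(Q_k>n)=\lambda\,\mathbb P(M\ge n)\le\lambda\rho^n, \tag{2}$$

$$\sum_k\mu_k\,\mathbb E[Q_k-M]+(\mu-\lambda)\,\mathbb E M=\lambda. \tag{3}$$

Every term in (3) is nonnegative. The mean gaps between the queues therefore stay bounded as $\rho\to1$, while (1) forces the total to diverge. This is state space collapse.

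An *admissible marginal statistic* has scores $s_k=g(Q_{k,\cdot})$, where $g:\mathbb R_+^N\to\mathbb R_+$ is continuous and $g(cx)=cg(x)$ for $c\ge0$. Call $g$ *regular* if the boundary of $\{g>0\}$ has Lebesgue measure zero. Any $g$ that is positive almost everywhere is regular. This includes all of KM's examples: arithmetic means, geometric means and $L^p$ norms.

**Theorem 1.** *Assume JSQ and independent samples. Fix $\alpha$, $N$, a regular admissible $g$ and a relative threshold rule. Then $p_+\to0$ as $\lambda\uparrow K-1+\alpha$.*

See Appendix A.2 for the proof.

**Remark 1.** KM state this theorem without regularity. Their proof, however, uses $\mathbb P(g(\xi)=0)=0$, where $\xi$ is the heavy-traffic limit of a scaled row of the panel. The proof here needs only the weaker condition $\mathbb P(\xi\in\partial\{g>0\})=0$. Under that condition its last step applies, as theirs does, to any policy with state space collapse. Appendix B shows that the statement with no such condition is false.

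## 4. Potential Actions: Independent Samples

By (1), a slow server receives at most a fraction $\alpha/\lambda$ of the jobs. This suffices for detection, as shown in Appendix A.3.

**Theorem 2.** *Assume a symmetric, maximally stable policy and independent samples. Apply the minorizing rule with $\gamma=(1-\alpha)/2$ to $h$. For all $\lambda$ sufficiently close to $K-1+\alpha$, and all $N\ge1$,*

$$p_+\ge1-K\exp\Big(-\frac{(1-\alpha)^2N}{8K^2}\Big).$$

KM bound the error by the maximum of this exponential term and $(K-1)\exp(-(1-\alpha)^2N/(32K^2))$, so their bound follows.

## 5. Potential Actions: Finite Sampling Intervals

Fix $L>0$. Let $X_n=Q(nL)$ for $n\ge0$, let $P$ be its transition matrix, and let $T=\min\{n\ge1:X_n=0\}$.

**Lemma 2 (Emptying Time).** *Let $V(q)=\sum_kq_k(q_k+1)/2$. Under JSQ there is a constant $A$ such that*

$$\mathbb E_qT\le V(q)+A\quad\text{for all }q.$$

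*In particular, JSQ is maximally stable.*

By (2), $\pi(V)<\infty$, and so $\mathbb E_\pi T<\infty$. This is the only estimate that the CLT requires.

**Theorem 3 (Central Limit Theorem).** *Assume JSQ with arbitrary positive service rates and $\rho<1$, started in stationarity. For every $L>0$ and $\eta\in\mathbb R^K$,*

$$\sqrt N\,\eta^\top(h-\pi^R)\Rightarrow\mathcal N(0,\sigma_\eta^2),$$

*where the variance is given by the convergent series*

$$\sigma_\eta^2=\operatorname{Var}\big(\eta^\top\hat R(X_0)\big)+2\sum_{n\ge1}\operatorname{Cov}\big(\eta^\top\hat R(X_0),\,\eta^\top\hat R(X_n)\big).$$

Appendices A.4 and A.5 prove the lemma and the theorem. The latter proof works for any policy whose sampled chain is irreducible and has $\mathbb E_\pi T<\infty$.

### 5.1. Reliability under the Normal Approximation

Following KM, let $\bar p_+$ be the reliability obtained by replacing each comparison $h_k-(1-\gamma)h_j$ with its normal approximation from Theorem 3. Let $\sigma_{C}$ denote $\sigma_\eta$ under hypothesis $C$, for $\eta=(1,-(1-\gamma),0,\dots,0)$. Let $\Phi$ be the standard normal distribution function.

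**Theorem 4.** *Assume JSQ with uniform tie-breaking, $L>0$, $K\ge3$, $\alpha<0.9$ and $\lambda\ge0.95(K-1+\alpha)$. Apply the minorizing rule with $\gamma=(1-1.1\alpha)/2$ to $h$. Then*

$$\bar p_+\ge1-\max\Big\{(K-1)\,\Phi\Big(-\frac{\gamma\sqrt N}{K\sigma_{C1}}\Big),\ K\,\Phi\Big(-\frac{\gamma\sqrt N}{K\sigma_{C2}}\Big)\Big\}.$$

As in KM, this is a statement about the approximation $\bar p_+$. It is proved in Appendix A.6.

## 6. Concluding Remarks

The proofs are short because detection needs little information about the queueing system. The CLT needs a finite mean emptying time, but no exponential rate of convergence. The failure of marginal statistics needs bounded mean gaps and a spread-out total, but no identification of the limit law. Accordingly, KM's auxiliary theorem on geometric ergodicity, which has independent interest, is neither used nor reproved.

## Appendix A. Proofs

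Besides Dynkin's formula and basic weak convergence, the proofs use three textbook facts.

- **Countable chains** (Durrett 2019). An irreducible aperiodic chain with $\mathbb E_0T<\infty$ has a unique stationary law $\pi>0$. Also $P^n(q,y)\to\pi(y)$, and visit frequencies converge to $\pi$ almost surely. For nonnegative or $\pi$-integrable $\varphi$,
$$\mathbb E_0\sum_{0\le n<T}\varphi(X_n)=\pi(\varphi)/\pi(0). \tag{4}$$
- **The i.i.d. CLT with a random index** (Anscombe 1952). Let $Z_j$ be i.i.d. with mean zero and finite variance. If $\nu_N$ is integer-valued and $\nu_N/N\to p>0$ in probability, then $N^{-1/2}\sum_{j\le\nu_N}Z_j\Rightarrow\mathcal N(0,p\,\mathbb EZ_1^2)$.
- **Hoeffding's inequality** (Hoeffding 1963). An average of $N$ independent $[-1,1]$-valued variables exceeds its mean by at least $t>0$ with probability at most $e^{-Nt^2/2}$.

### A.1. Proof of Lemma 1

The transition rates are bounded, so the stationary flows into and out of any set are equal. For the set $\{q_k\le n\}$, this reads

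$$\lambda\,\mathbb E[\hat R_k(Q);\,Q_k=n]=\mu_k\,\mathbb P(Q_k=n+1). \tag{5}$$

Summing over $n$ gives $\lambda\pi_k^R\le\mu_k$.

Put $p_n=\mathbb P(|Q|=n)$. Balance for $\{|q|\le n\}$ gives $\lambda p_n\le\mu p_{n+1}$. Hence $1\ge\sum_{j\ge0}p_{n+j}\ge p_n/(1-\rho)$, which completes (1).

Under JSQ, $\hat R_k(Q)>0$ forces $Q_k=M$, so the left sides of (5) sum over $k$ to $\lambda\mathbb P(M=n)$. Summing also over the levels $n,n+1,\dots$ gives the equality in (2). Its left side is at least $\mu\mathbb P(M\ge n+1)$, so $\mathbb P(M\ge n)\le\rho^n$ by induction.

Finally, summing (2) over $n\ge0$ gives $\sum_k\mu_k\mathbb EQ_k=\lambda(\mathbb EM+1)<\infty$. This rearranges to (3). ∎

### A.2. Proof of Theorem 1

Work under C1. Put $\varepsilon=1-\rho$, and let $Y=\frac{\varepsilon}{K}\sum_kQ_{k,\cdot}$ be the scaled average row. Its coordinates are i.i.d.

By (3), $\sum_k\mathbb E[Q_k-M]\le K/\alpha$ and $\varepsilon\mathbb EM\le1$. Together with (1), this gives, for every interval $I$,

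$$\mathbb E|\varepsilon Q_{k,n}-Y_n|\le\varepsilon K/\alpha,\qquad \mathbb EY_n\le1+\varepsilon/\alpha,\qquad \mathbb P(Y_n\in I)\le K|I|+\varepsilon.$$

The second bound gives tightness. Every sequence $\varepsilon\to0$ therefore has a subsequence along which

$$(\varepsilon Q_{1,\cdot},\dots,\varepsilon Q_{K,\cdot})\Rightarrow(\xi,\dots,\xi), \tag{6}$$

where the coordinates of $\xi$ are i.i.d., with mean at most $1$ and density at most $K$.

Scaling the panel does not change the decision. If $x\notin\partial\{g>0\}$, then either $g(x)>0$ or $g$ vanishes near $x$. On all panels near $(x,\dots,x)$, the scores then either have ratios near $1$ or are all zero. In both cases the output is $\emptyset$.

By regularity, $\xi\notin\partial\{g>0\}$ almost surely. The portmanteau theorem now shows that the output is $\emptyset$ with probability tending to $1$ along the subsequence. The original sequence was arbitrary, so $p_+\to0$. ∎

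### A.3. Proof of Theorem 2

Let $W=h_1-(1-\gamma)h_2$. An error under C1 requires $h_1\ge(1-\gamma)h_j$ for some $j\ne1$. An error under C2 requires $h_k<(1-\gamma)h_{k+1}$ for some $k$, with indices modulo $K$. By symmetry,

$$1-p_+\le\max\{(K-1)\,\mathbb P_{C1}(W\ge0),\ K\,\mathbb P_{C2}(W<0)\}. \tag{7}$$

Under C2, $\mathbb EW=\gamma/K$. Under C1, $\pi_1^R\le\alpha/\lambda$ and $\pi_2^R=(1-\pi_1^R)/(K-1)$. Since $1-\gamma=\alpha+\gamma$,

$$\limsup_{\lambda\uparrow K-1+\alpha}\mathbb E_{C1}W\le-\frac{\gamma}{K-1+\alpha}<-\frac\gamma K.$$

For $\lambda$ near $K-1+\alpha$, Hoeffding's inequality thus bounds both probabilities in (7) by $e^{-N\gamma^2/(2K^2)}$. ∎

### A.4. Proof of Lemma 2

An arrival raises $V$ by $1+\min_kq_k$, and a departure from queue $k$ lowers it by $q_k$. Since $\lambda\min_kq_k\le\rho\sum_k\mu_kq_k$, the generator $G$ satisfies

$$GV(q)=\lambda\big(1+\min_kq_k\big)-\sum_k\mu_kq_k\le\lambda-c|q|,\qquad c=(1-\rho)\min_k\mu_k.$$

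Dynkin's formula applies because $V$ is a polynomial and the number of jumps is dominated by a Poisson variable. As $\mathbb E_q|Q(s)|\ge|q|-\mu L$ for $s\le L$, it gives

$$PV(q)-V(q)\le L(\lambda+c\mu L-c|q|).$$

The right side is at most $-1$ outside a finite set.

All entries of $P$ are positive: the system can empty, fill to $(m,\dots,m)$, and then drain to any smaller state. So for some $A\ge0$,

$$1\le V(q)-PV(q)+A\,P(q,0)\quad\text{for all }q.$$

Evaluate this at $X_n$, sum over $0\le n<T\wedge m$, and take expectations. The $V$ terms telescope, leaving

$$\mathbb E_q[T\wedge m]\le V(q)-\mathbb E_qV(X_{T\wedge m})+A\,\mathbb P_q(T\le m)\le V(q)+A.$$

Let $m\to\infty$ to obtain the bound.

Taking $q=0$ shows that $P$ has a unique stationary law $\pi$. If $Q(0)\sim\pi$, the law of $Q(t)$ is also $P$-invariant, and so equals $\pi$. Thus $Q(\cdot)$ is positive recurrent with stationary law $\pi$. ∎

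### A.5. Proof of Theorem 3

Define

$$f=\eta^\top(\hat R-\pi^R),\qquad S_n=\sum_{0\le j<n}f(X_j),\qquad u(q)=\mathbb E_qS_T.$$

The function $f$ is bounded and $\pi(f)=0$. Lemma 2 and (2) give $\mathbb E_\pi T<\infty$, so $\pi(|u|)<\infty$. By (4), $u(0)=0$. Conditioning on the first step therefore gives $u=f+Pu$.

*One cycle.* By the Markov property and (4),

$$\mathbb E_0\sum_{n<T}(T-n)=\mathbb E_\pi T/\pi(0)<\infty.$$

Thus $\mathbb E_0T^2<\infty$, which justifies the same computation with signed terms:

$$\mathbb E_0S_T^2=\mathbb E_0\sum_{n<T}f(X_n)\big[2(S_T-S_n)-f(X_n)\big]=\frac{\pi(2fu-f^2)}{\pi(0)}. \tag{8}$$

*The limit.* Start from $\pi$. Let $T_0<T_1<\cdots$ be the times $n\ge1$ with $X_n=0$, and let $\nu_N$ count those that are at most $N$. The cycle sums $Z_j=S_{T_j}-S_{T_{j-1}}$ are i.i.d., with mean $u(0)=0$ and variance (8). Moreover,

$$S_N=\sum_{j=1}^{\nu_N}Z_j+S_{T_0}-\big(S_{T_{\nu_N}}-S_N\big).$$

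Here $T_{\nu_N}$ is the first visit to $0$ after time $N$. By stationarity, the bracket has the same law as $S_{T_0}$, so both vanish in probability after division by $\sqrt N$. Since $\nu_N/N\to\pi(0)$, Anscombe's theorem gives

$$S_N/\sqrt N\Rightarrow\mathcal N\big(0,\ \pi(2fu-f^2)\big).$$

*The variance.* Telescoping $f=u-Pu$ gives

$$\sum_{n=0}^{m-1}\mathbb E_\pi[f(X_0)f(X_n)]=\pi(fu)-\sum_yu(y)\,\mathbb E_\pi[f(X_0);\,X_m=y].$$

The last expectation is bounded in absolute value by $\|f\|_\infty\pi(y)$, and it tends to $\pi(f)\pi(y)=0$. By dominated convergence, the left side converges to $\pi(fu)$. Hence $\pi(2fu-f^2)=\sigma_\eta^2$. ∎

### A.6. Proof of Theorem 4

Put $a=1.1\alpha<1$, so that $1-\gamma=a+\gamma$. The hypotheses give

$$\lambda-\alpha\ge0.95(K-1)-0.05\alpha\ge0.925(K-1).$$

Under C1, (1) and symmetry therefore yield

$$\frac{\pi_1^R}{\pi_2^R}\le\frac{\alpha(K-1)}{\lambda-\alpha}\le a.$$

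In particular $\pi_2^R\ge1/K$. With $W=h_1-(1-\gamma)h_2$, it follows that $\mathbb E_{C1}W\le-\gamma\pi_2^R\le-\gamma/K$. Also $\mathbb E_{C2}W=\gamma/K$.

The union bound (7) uses only the marginal laws of the comparisons. Substituting $\mathcal N(\mathbb E_CW,\sigma_C^2/N)$ for the law of $W$ proves the claim. ∎

## Appendix B. Regularity Cannot Be Omitted from Theorem 1

None of the preceding proofs depends on this appendix.

**Proposition 1.** *Let $K=N=2$, and use JSQ with uniform tie-breaking and independent samples. For every $\alpha\in(0,1)$ and every majorizing rule, some admissible $g$ has $\limsup_{\lambda\uparrow1+\alpha}p_+>0$.*

**Proof.** Take $g(x)=x_1\varphi(x_1/(x_1+x_2))$ and $g(0)=0$. This is admissible for every continuous $\varphi:[0,1]\to\mathbb R_+$. We construct $\varphi$ below. Work first under C1, and put $t_k=Q_{k,1}/(Q_{k,1}+Q_{k,2})$ when row $k$ is nonzero.

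*The two rows often have different directions.* By (1), $\pi^R\to(\alpha,1)/(1+\alpha)$. In steady state,

$$\mathbb P(Q_1\le Q_2)\ge\pi_1^R,\qquad \mathbb P(Q_1>Q_2)\ge\pi_2^R-\pi_1^R.$$

By (6), all entries of the panel are positive with probability tending to $1$. So the event

$$E=\{Q_{1,1}>Q_{2,1}>0,\ \ 0<Q_{1,2}\le Q_{2,2}\}$$

has $\liminf\mathbb P(E)\ge\kappa:=\alpha(1-\alpha)/(1+\alpha)^2$. On $E$ we have $t_1>t_2$.

*Small closed sets of directions are rarely hit.* Any limit $\xi$ in (6) has density at most $4$ and satisfies $\mathbb E[\xi_1+\xi_2]\le2$. For closed $U\subset[0,1]$, the points with $x_1+x_2\le b$ and $x_1/(x_1+x_2)\in U$ have area $b^2|U|/2$. By the portmanteau theorem and Markov's inequality,

$$\limsup\mathbb P(t_k\in U)\le2/b+2b^2|U|.$$

Choose $b$, and then $\delta>0$, so that the right side is at most $\kappa/8$ whenever $|U|\le\delta$.

*Construction.* Suppose closed sets $U_1,\dots,U_{m-1}$ with $|U_j|\le\delta2^{-j}$ have been chosen. The $t_k$ take countably many values. By the last two steps, there are a load $\rho_m>1-1/m$ and a finite set $F_m\subset(0,1)\setminus\bigcup_{j<m}U_j$ such that, at this load,

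$$\mathbb P(E,\ t_1\in F_m,\ t_2\in F_m)>\kappa/2.$$

Choose a closed neighborhood $U_m$ of $F_m$, disjoint from the earlier sets, with $|U_m|\le\delta2^{-m}$. Choose a continuous $\varphi_m:[0,1]\to[0,2^{-m}]$ supported in $U_m$. Take its values on $F_m$ to be positive and to grow by a factor $1+\gamma$ from each point to the next.

The sum $\varphi=\sum_m\varphi_m$ is continuous and equals $\varphi_m$ on $F_m$. On the displayed event, $g(Q_{1,\cdot})>(1+\gamma)g(Q_{2,\cdot})$. The success probability under C1 thus exceeds $\kappa/2$ at every load $\rho_m$.

*Hypothesis C2.* Here the load is at most $(1+\alpha)/2$. By (2), there is an $n_0$, independent of $\lambda$, with $\mathbb P(|Q|\le n_0)\ge1/2$. A nonempty system serves at rate at least $1$, so balance for $\{|q|\le n\}$ gives $p_{n+1}\le\lambda p_n\le2p_n$. Hence $p_0\ge2^{-n_0-2}$.

With probability $p_0^2$ the whole panel is zero, and the rule correctly outputs $\emptyset$. Both success probabilities therefore stay bounded away from zero along the chosen sequence. ∎
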